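\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Model-Free Output Tracking via High-Frequency Dither\\
Beyond the Minimum-Phase Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much stability of the internal dynamics is needed for
semiglobal, model-free tracking of bounded Lipschitz references by
control-affine plants with noise-free output measurements. A recent theorem of
Wang, Tan and Pu covers single-input single-output plants of relative degree
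one that have a global normal form and dissipative internal dynamics. We
replace these two hypotheses by a necessary and sufficient condition.
Arbitrarily fast and accurate tracking, with a state bound independent of speed
and accuracy, is possible if and only if exact inversion along the given
reference is uniformly bounded. In that case a dither feedback that reads only
the squared error achieves exponential convergence to zero with bounded input,
using a growing phase gain. For plants with several inputs, stability of the
internal dynamics can be dispensed with. If the plant is smooth and
instantaneously observable, its input vector fields are bracket generating and
satisfy a growth condition, and preimages of output balls are nonempty and
connected, then a model-free search controller achieves practical exponential
tracking, to any tolerance, with bounded states. The zero dynamics may even
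have finite escape times. With at least two inputs and an output map whose
differential never vanishes, the bracket and observability conditions hold for
generic input vector fields, simultaneously for every smooth drift.
\end{abstract}

\noindent\textit{Key words:} High-frequency dither, model-free tracking,
non-minimum-phase systems, Lie brackets.

\section{Introduction}

Fast oscillatory inputs can serve two purposes in a feedback loop. They can
extract information, as in extremum-seeking control (ESC) \cite{Durr,SK14}, and
they can alter the dynamics, as in vibrational control \cite{Meerkov}. Wang,
Tan and Pu \cite{WTP} used the first effect to track time-varying references
without a model. Their Theorem~1 gives semiglobal practical exponential
tracking for single-input single-output plants of relative degree one with
unknown control direction. It requires a global Byrnes--Isidori normal form,
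and a Lyapunov inequality under which every bounded output produces a bounded
internal state. They describe both requirements as restrictive. On numerical
evidence they suggest that the second effect could relax the inequality,
possibly at the price of a tolerance that cannot be made small
\cite[Remarks 2 and 7, Section 4.2]{WTP}.

Hypotheses of this minimum-phase type are usual in tracking without a model.
They appear in funnel control \cite{BIR}, in its recent derivative-free
extension to arbitrary relative degree \cite{SB}, and in sliding-mode designs
for unknown control directions \cite{OHP}. The ESC tracking schemes in
\cite{SK12,Lu} use the whole state, so they have no hidden dynamics. Necessary
conditions for asymptotic tracking go back to \cite{GDL}. Unstable zero
dynamics can be handled by redefining the output, given model information
\cite{Berger}. It is also well known that bracket-generating inputs can follow
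arbitrary state trajectories approximately \cite{Liu,MS}, but these
constructions use the input vector fields and the state. Lie-bracket output
feedback \cite{Suttner} needs neither, but its target is the set of minimisers
of the measured function. For a tracking error, that set is in general
unbounded.

The contribution of this paper has two parts. For the single-input,
relative-degree-one plants of \cite{WTP}, Theorem~\ref{thm:single} gives the
exact condition for arbitrarily fast and accurate tracking with a uniform state
bound. The condition involves only inversion along the given reference, and no
normal form or Lyapunov function. It is necessary even for inputs computed from
the model, the state and the future reference. It is sufficient for an explicit
feedback that reads only the squared error. The conclusion of \cite{WTP} is
strengthened as well: the error tends to zero exponentially, and the input
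bound does not depend on the tolerance.

For several inputs, Theorem~\ref{thm:multi} attains the tracking estimate of
\cite{WTP}, with bounded states, under no stability assumption and no
relative-degree assumption. In their place it assumes bracket generation,
instantaneous observability, a growth condition and a connectedness condition.
The first two are generic when there are at least two inputs and the output
differential never vanishes (Proposition~\ref{prop:generic}). For such plants,
dither keeps unstable internal dynamics bounded with no loss of tracking
accuracy. We are not aware of an earlier result of this kind that uses neither
a model nor the state.

\textbf{Notation:} $|\cdot|$ is the Euclidean norm, and $\B(r)$ is the closed
ball of radius $r$ about the origin. Solutions are understood in the sense of
Carath\'eodory, and relations between derivatives hold almost everywhere.

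\section{Problem Setting}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+G(x)u,\qquad y=h(x),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$ and $G=[g_1,\dots,g_m]$. The maps $f$,
$G$, $h$ and the order $n$ are unknown. The controller receives the current
values of $y$ and of a reference $y_d$, without noise. We write $e=y-y_d$.

\begin{assum}\label{as:ref}
The reference $y_d:[0,\infty)\to\R^p$ is locally absolutely continuous, with
$|y_d|\le R$ and $|\dot y_d|\le D$.
\end{assum}

The first class of plants is that of \cite{WTP}, without the hypotheses on the
internal dynamics.

\begin{assum}\label{as:rd}
We have $m=p=1$ and $G=g$. The fields $f,g$ are $C^2$, the map $h$ is $C^3$,
and $b:=L_gh$ vanishes nowhere.
\end{assum}

Under Assumption~\ref{as:rd}, put $\ell=L_fh$, $X=g/b$ and $F=f-\ell X$. The
fields $X$ and $F$ are $C^2$, with $L_Xh=1$ and $L_Fh=0$. Every solution of
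\eqref{eq:plant} satisfies
\begin{equation}\label{eq:lift}
\dot y=\ell(x)+b(x)u,\qquad \dot x=F(x)+X(x)\dot y .
\end{equation}
Let $\varphi(s,x)$ be the flow of $X$. It is $C^2$ on its open domain
$\Omega\subset\R\times\R^n$, and
\begin{equation}\label{eq:flow}
h(\varphi(s,x))=h(x)+s,\qquad \partial_x\varphi(s,x)X(x)=X(\varphi(s,x)).
\end{equation}
Exact tracking is governed by the \emph{inverse dynamics}
\begin{equation}\label{eq:inverse}
\dot z=F(z)+X(z)\dot y_d(t),
\end{equation}
along which $h(z)-y_d(t)$ is constant.

\begin{assum}[Bounded inversion]\label{as:inv}
For every $\Delta>0$ there is $\Lambda(\Delta)\ge\Delta$ such that, for all
$t_0\ge0$ and $x_0\in\B(\Delta)$, with $e_0=h(x_0)-y_d(t_0)$:
\begin{enumerate}
\item[(a)] the arc $\varphi(-\tau e_0,x_0)$, $0\le\tau\le1$, exists and lies in
$\B(\Lambda(\Delta))$;
\item[(b)] the solution of \eqref{eq:inverse} with $z(t_0)=\varphi(-e_0,x_0)$
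exists on $[t_0,\infty)$ and lies in $\B(\Lambda(\Delta))$.
\end{enumerate}
\end{assum}

\begin{rem}\label{rem:WTP}
In \cite[Assumption 2]{WTP} there is a global diffeomorphism
$x\mapsto(\eta,y)=(\vartheta(x),h(x))$ of $\R^n$ with $L_g\vartheta=0$, so that
$\dot\eta=q(\eta,y)$, and
\begin{equation}\label{eq:diss}
\frac{\partial W}{\partial\eta}(\eta)\,q(\eta,y)
\le-\alpha(W(\eta))+\sigma(|y|)+c_0 .
\end{equation}
Here $W$ is $C^1$, positive definite and radially unbounded,
$\alpha\in\mathcal K_\infty$, $\sigma\ge0$ is continuous and nondecreasing, and
$c_0\ge0$. This implies Assumption~\ref{as:inv}. Indeed $X=\partial/\partial y$
in these coordinates, so the arcs in (a) are segments with constant $\eta$.
Along the solutions in (b), $W$ never exceeds the larger of its initial value
and $\alpha^{-1}(\sigma(R)+c_0)$. The converse fails; see
Section~\ref{sec:ex1}.
\end{rem}

The second class of plants allows any $m$ and $p$.

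\begin{assum}\label{as:multi}
The maps $f$, $G$, $h$ are $C^\infty$, and the following hold.
\begin{enumerate}
\item[(a)] \emph{Connectedness.} The preimage under $h$ of each open ball of
$\R^p$ is nonempty and connected.
\item[(b)] \emph{Growth.} There is a $C^1$ function $V:\R^n\to[0,\infty)$ with
compact sublevel sets such that $|L_{g_i}V|\le1$ for all $i$.
\item[(c)] \emph{Bracket generation.} The fields $g_1,\dots,g_m$ and their
iterated Lie brackets span $\R^n$ at every point.
\item[(d)] \emph{Instantaneous observability.} For any two distinct initial
states there is a smooth input under which some derivative $y^{(k)}$, $k\ge0$,
takes different values at the initial time.
\end{enumerate}
\end{assum}

\begin{rem}
Condition (a) holds when $h$ is part of a global diffeomorphism of $\R^n$, as
in \cite{WTP}. Condition (b) holds when $G$ grows at most linearly, with $V$ a
small multiple of $\log(1+|x|^2)$. No growth or stability condition is placed
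on the drift $f$.
\end{rem}

\noindent\textbf{Control objective.} As in \cite{WTP}, given
$\Delta,\rho,\delta>0$, we want every solution with $t_0\ge0$ and
$|x(t_0)|\le\Delta$ to be bounded and to satisfy
\begin{equation}\label{eq:obj}
|e(t)|\le \mathrm e^{-\rho(t-t_0)}|e(t_0)|+\delta,\qquad t\ge t_0 .
\end{equation}

\section{Main Results}

We describe one controller for each class of plants and then state the
guarantees.

\subsection{Controller Design}\label{sec:design}

\paragraph{One input.} Let $J=(y-y_d)^2$ be the measured cost. Choose $K>0$,
$\nu\ge0$ and a positive nonincreasing $C^1$ function $\psi$, and set
\begin{equation}\label{eq:ctrl}
u=K\cos(2\pi\theta),\qquad
\theta=\frac{\sqrt J}{\psi(t)}+\nu\int_{t_0}^t\frac{ds}{\psi(s)} .
\end{equation}
This is a dither of amplitude $K$ whose phase is modulated by the cost. The
closed-loop vector field is locally Lipschitz in $x$, so solutions are unique.

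\begin{rem}
Placing the cost in the phase is the idea of bounded ESC \cite{SK14}. We
analyse \eqref{eq:ctrl} without averaging, by the barrier argument used for
periodic switching functions \cite{DODA,OHP}; see also
\cite[Proposition 1]{AORH}. Growing gains and frequencies were used in
\cite{YDK} to remove the residual error of ESC. The new point is the class of
plants for which such a law succeeds.
\end{rem}

\paragraph{Several inputs.} This controller cannot measure the size of the
state, but it can recognise a state that it has visited before. It memorises
one state for each cell of a grid in the output space, and keeps steering the
plant back to the state memorised for the current cell. Its parameters are a
search length $H\ge1$, an integer $N\ge1$ and a speed $\omega>0$.

A \emph{pulse} sets one component of $u$ to $\pm\omega$, and the others to
zero, for a time $1/(N\omega)$. A \emph{word} is a finite, possibly empty,
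sequence of pulses. Its \emph{length} is the number of pulses divided by $N$.

Enumerate as $(\pi_i,k_i)$, $i=1,2,\dots$, all pairs formed by an $\R^m$-valued
polynomial with integer coefficients and an integer $k\ge0$. Let $S_i(x)$ be
$y^{(k_i)}(0)$ for the initial state $x$ and the input $\pi_i$. The sequence
$S(x)=(S_i(x))_{i\ge1}$ is the \emph{signature} of $x$. Sequences are compared
in the metric
\[
\dist(S,S')=\sum_{i\ge1}2^{-i}\min\{1,|S_i-S_i'|\}.
\]
To \emph{measure the signature}, do the following for $i=1,\dots,N$ in turn.
With $s$ the current time, apply $u(t)=\pi_i(t-s)$ on $[s,s+k_i/\omega]$ and
record
\[
\hat S_i=\omega^{k_i}\sum_{j=0}^{k_i}(-1)^{k_i-j}\binom{k_i}{j}\,y(s+j/\omega).
\]
Put $\hat S_i=0$ for $i>N$.

Define
\begin{equation}\label{eq:guide}
r(t)=y_d(t)+\mathrm e^{-\rho(t-t_0)}e(t_0),\qquad d=\delta/8 .
\end{equation}
Every point of $\R^p$ is within $d/2$ of the grid $(d/\sqrt p)\mathbb Z^p$.
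Starting at $t_0$ with an empty memory, the controller repeats the following
\emph{cycle} without pause.
\begin{enumerate}
\item Let $c$ be a grid point nearest to the current value of $r$.
\item Try each word of length at most $H$. Apply its pulses one at a time,
sample $y$ after each, and abandon the word if $|y-c|>6d$. If it is not
abandoned, call it \emph{completed}, record $y$, and measure the signature. In
either case, then apply the pulses just used in reverse order and with opposite
signs.
\item If nothing is stored for $c$, select a shortest completed word whose
recorded output satisfies $|y-c|\le d$, and store its measured signature as
$\hat S^c$. Otherwise, select a completed word whose measured signature is
nearest to $\hat S^c$.
\item Apply the selected word.
\end{enumerate}
Ties are broken by any fixed rule. If no word qualifies, the empty word is
applied.

\begin{rem}
Exhaustive search is a classical device of universal adaptive control
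\cite{Martensson}. Injecting signals to gain measurements is the subject of
\cite{Combes}, and alternating observation with steering is familiar from
model-based output feedback \cite{Coron}. Here the state is never
reconstructed. Signatures are only compared with one another.
\end{rem}

\subsection{Tracking Guarantees}

\begin{thm}\label{thm:single}
Under Assumptions~\ref{as:ref} and~\ref{as:rd}, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\Delta>0$ there is $\bar\Lambda$ such that, for all
$\rho,\delta>0$, $t_0\ge0$ and $x(t_0)\in\B(\Delta)$, some locally integrable
input yields a solution on $[t_0,\infty)$ that satisfies \eqref{eq:obj} and
$|x|\le\bar\Lambda$.
\item[(ii)] Assumption~\ref{as:inv} holds.
\item[(iii)] For every $\Delta>0$ there are $\bar\Lambda,\rho^*,\delta^*,k^*>0$
with the following property. Let $\rho\ge\rho^*$, $0<\delta\le\delta^*$,
$\nu\ge0$, $K\ge k^*(1+\nu+\rho)$ and $\psi(t)=\delta\mathrm e^{-\rho(t-t_0)}$.
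Then every solution of \eqref{eq:plant}, \eqref{eq:ctrl} with $t_0\ge0$ and
$x(t_0)\in\B(\Delta)$ is forward complete and, for all $t\ge t_0$,
\begin{equation}\label{eq:exact}
|x(t)|\le\bar\Lambda,\qquad |u(t)|\le K,\qquad
|e(t)|\le\mathrm e^{-\rho(t-t_0)}\bigl(|e(t_0)|+\delta\bigr).
\end{equation}
\end{enumerate}
\end{thm}

In (iii) the input is bounded, but the phase gain $1/\psi$ is not. Under the
hypotheses of \cite{WTP}, constant parameters give \eqref{eq:obj}, with an
input amplitude independent of $\delta$ and a dither frequency proportional to
$1/\delta$.

\begin{cor}\label{cor:fixed}
Let Assumptions~\ref{as:ref} and~\ref{as:rd} hold, together with the global
normal form and inequality \eqref{eq:diss} of Remark~\ref{rem:WTP}. For all
$\Delta,\rho>0$ there are $\nu$ and $K$ such that, for every $\delta\in(0,1]$,
the law \eqref{eq:ctrl} with $\psi\equiv\delta$ achieves the control objective.
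The state bound is independent of $\rho$ and $\delta$.
\end{cor}

Both results are proved in Appendix~\ref{app:single}.

\begin{rem}
The uniformity of $\bar\Lambda$ in (i) cannot be dropped. Take $y_d=0$ and the
two plants $\dot\eta_\pm=1\pm y\eta_\pm$, $\dot y=u$. Each meets the control
objective, with a bound depending on $\delta$, if $y$ is steered to
$\mp\delta$. However, an output feedback generates the same $y$ for both. From
$\eta_\pm(t_0)=1$, both variables stay positive and
$\frac{d}{dt}(\eta_+\eta_-)=\eta_++\eta_-\ge2\sqrt{\eta_+\eta_-}$. Hence no
single output feedback keeps both plants bounded.
\end{rem}

With one input, a fast small excursion of the output returns the state almost
to where it began. With noncommuting inputs, many such excursions can move the
hidden state a long way. The next theorem rests on this difference.

\begin{thm}\label{thm:multi}
Let Assumptions~\ref{as:ref} and~\ref{as:multi} hold, and let
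$\Delta,\rho,\delta>0$. There is $H^*$ such that for every $H\ge H^*$ there is
$N^*$, and for every $N\ge N^*$ there is $\omega^*$, with the following
property. For all $\omega\ge\omega^*$, $t_0\ge0$ and $x(t_0)\in\B(\Delta)$, the
solution of \eqref{eq:plant} under the cyclic controller of
Section~\ref{sec:design} is forward complete and satisfies \eqref{eq:obj}. The
state, the input, and the number and size of the stored signatures are bounded,
uniformly in $t_0$ and $x(t_0)$.
\end{thm}

\begin{prop}\label{prop:generic}
Let $m\ge2$, and let $h$ be $C^\infty$ with $\partial h/\partial x\ne0$
everywhere. Give $C^\infty(\R^n,\R^{n\times m})$ the Whitney $C^\infty$
topology. There is a residual, hence dense, set of maps $G$ for which
Assumption~\ref{as:multi}(c) holds and Assumption~\ref{as:multi}(d) holds for
every smooth $f$. The set of $G$ satisfying Assumption~\ref{as:multi}(b) is
open.
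\end{prop}

The proofs are in Appendices~\ref{app:multi} and~\ref{app:generic}. The
proposition adapts the classical genericity arguments of Lobry \cite{Lobry} and
Aeyels \cite{Aeyels}, so that only $G$ is perturbed and the exceptional set
does not depend on $f$.

\begin{rem}
Let $m\ge2$, and let $h$ be part of a global diffeomorphism of $\R^n$. Then,
among the $G$ that satisfy the growth condition, a generic one allows
model-free tracking with bounded states for \emph{every} smooth drift, every
bounded Lipschitz reference and every tolerance.
\end{rem}

\begin{rem}
Theorem~\ref{thm:multi} is a solvability result. Its controller uses $y$ and
$y_d$, not only $J$. The number of words is exponential in $HN$, and the bounds
on $x$ and $u$ may depend on $\delta$ and on the parameters. As in \cite{WTP},
the parameter thresholds in both theorems depend on the plant.
\end{rem}

\section{Illustrative Examples}

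The following examples can be checked by hand.

\subsection{Illustration of Theorem~\ref{thm:single}}\label{sec:ex1}

\emph{Undamped internal dynamics.} Let
\[
\dot\eta_1=\eta_2,\qquad \dot\eta_2=-\eta_1+y,\qquad
\dot y=\ell(\eta,y)+b(\eta,y)u,
\]
with $\ell,b$ of class $C^2$ and $b\ne0$. The bounded output $y=\sin t$ causes
resonance, so \eqref{eq:diss} cannot hold. For $y_d=\sin2t$ there is no
resonance and Assumption~\ref{as:inv} holds. Hence \eqref{eq:ctrl} gives
\eqref{eq:exact}.

\emph{No global normal form.} Let $\dot x=f(x)+u$ and $y=\arctan x$ on $\R$,
with $f$ of class $C^2$ and $R<\pi/2$. The output map is not onto, so the
diffeomorphism of Remark~\ref{rem:WTP} does not exist. The arcs in
Assumption~\ref{as:inv} are segments from $x_0$ to $\tan y_d(t_0)$, and
$z=\tan y_d$. Theorem~\ref{thm:single} again applies.

\emph{Practical convergence is not enough.} For $\dot\eta=y^2$, $\dot y=u$ and
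$y_d=0$, Assumption~\ref{as:inv} holds. The state is bounded only if
$\int e^2\,dt<\infty$, so any controller that leaves a periodic ripple in $y$
fails.

\subsection{Illustration of Vibrational Stabilisation}

Consider the square plant of relative degree one
\begin{equation}\label{eq:ex}
\dot\eta=q(\eta,y)+\gamma\,y_1u_2,\qquad
\dot y_1=\eta+u_1,\qquad \dot y_2=u_2,
\end{equation}
where $q$ is any smooth function and $\gamma\ne0$. The output map is a
coordinate projection, $G$ grows linearly, and
$[g_1,g_2]=\gamma\,\partial/\partial\eta$. For $u=0$, the values of $y$ and
$\dot y_1$ determine the state. Thus Assumption~\ref{as:multi} holds.

For $q=\eta+\eta^3$, every nonzero solution of the zero dynamics escapes in
finite time. Exact tracking of $y_d=0$ is therefore impossible when
$\eta(t_0)\ne0$. Nevertheless, Theorem~\ref{thm:multi} gives \eqref{eq:obj}
with bounded states for every $\delta>0$, however small $|\gamma|$ is.

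Neither (c) nor (d) can be deleted from Assumption~\ref{as:multi}. If
$q=\eta+\eta^3$ and $\gamma=0$, only (c) fails, and no input prevents the
escape. If instead $q=\eta$, $\gamma\neq0$ and $\dot y_1=u_1$, only (d) fails.
Two initial states that differ only in $\eta$ then receive the same input from
any output feedback, and their difference grows like $\mathrm e^{t}$.

\section{Conclusion}

For single-input single-output plants of relative degree one, bounded inversion
along the reference is exactly what arbitrarily fast and accurate tracking with
a uniform state bound requires, and a cost-only dither feedback attains it. For
observable plants with bracket-generating inputs, under the growth and
connectedness conditions above, model-free practical tracking needs no
stability of the internal dynamics. Measurement noise, an efficient substitute
for the exhaustive search, and a cost-only version of
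Theorem~\ref{thm:multi} are not treated here.

\appendix

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

Two lemmas prepare the proof. The first bounds the error as long as the input
amplitude dominates the drift. The second projects the state onto the set
$\{h=y_d(t)\}$. Throughout, $e_0=e(t_0)$ and $E=R+\max_{\B(\Delta)}|h|$, so
that $|e_0|\le E$.

\subsection{Phase Barrier}

\begin{lem}\label{lem:barrier}
Suppose that a solution of \eqref{eq:plant}, \eqref{eq:ctrl} satisfies
\begin{equation}\label{eq:dom}
K|b(x)|>|\ell(x)|+D+\nu+|e|\,|\dot\psi|/\psi
\end{equation}
at every point of $[t_0,T]$. Then, on this interval,
\[
|e(t)|\le\psi(t)\Bigl(1+\max\Bigl\{0,\;
\frac{|e_0|}{\psi(t_0)}-\nu\int_{t_0}^t\frac{ds}{\psi(s)}\Bigr\}\Bigr).
\]
If $e$ has a zero in $[t_0,t]$, then $|e(t)|\le\psi(t)$.
\end{lem}

\begin{proof}
Fix $t$ with $e(t)\ne0$. Let $t'$ be the last zero of $e$ in $[t_0,t]$, or
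$t'=t_0$ if there is none. On $(t',t]$ the sign $\varsigma$ of $e\,b(x)$ is
constant, and
\[
\psi\dot\theta=\varsigma K|b|\cos(2\pi\theta)+\sgn(e)(\ell-\dot y_d)
+|e|\,|\dot\psi|/\psi+\nu .
\]
Choose $\theta^*\in(\theta(t'),\theta(t')+1]$ with
$\cos(2\pi\theta^*)=-\varsigma$. By \eqref{eq:dom} and compactness of
$[t_0,T]$, we have $\dot\theta<0$ whenever $\theta$ lies in a fixed
neighbourhood of $\theta^*$. So $\theta$ cannot reach $\theta^*$ on $(t',t]$,
and $\theta(t)<\theta(t')+1$. That is,
\[
\frac{|e(t)|}{\psi(t)}<1+\frac{|e(t')|}{\psi(t')}
-\nu\int_{t'}^t\frac{ds}{\psi(s)} .
\]
Both claims follow.
\end{proof}

\subsection{Coordinate Transformation}

Removing a scalar input by means of its flow is classical \cite{Sussmann}, and
is also used in \cite{WTP}. Here the flow parameter is the tracking error.

\begin{lem}\label{lem:proj}
For each compact $\mathcal Q\subset\Omega$ there is $C>0$ with the following
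property. If $x$ solves \eqref{eq:plant} for a locally integrable input and
$(-e,x)\in\mathcal Q$ on an interval, then $\xi=\varphi(-e,x)$ satisfies there
\[
h(\xi)=y_d,\qquad |\dot\xi-F(\xi)-X(\xi)\dot y_d|\le C|e| .
\]
\end{lem}

\begin{proof}
By \eqref{eq:lift} and \eqref{eq:flow}, $h(\xi)=y_d$ and
\[
\dot\xi=-X(\xi)\dot e+\partial_x\varphi(-e,x)\bigl(F(x)+X(x)\dot y\bigr)
=X(\xi)\dot y_d+\partial_x\varphi(-e,x)F(x).
\]
The map $(s,x)\mapsto\partial_x\varphi(s,x)F(x)-F(\varphi(s,x))$ is $C^1$ on
$\Omega$ and vanishes at $s=0$. Let $C$ bound its $s$-derivative on the compact
set $\{(\tau s,x):(s,x)\in\mathcal Q,\ 0\le\tau\le1\}\subset\Omega$.
\end{proof}

\subsection{Sufficiency: (ii) implies (iii)}

Assumption~\ref{as:inv} provides no stability margin. We make up for this by
letting the error decay faster than solutions of \eqref{eq:inverse} can
separate, a principle known from cascade stabilisation \cite{SAT}.

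\emph{Step 1: constants.} Fix $\Delta$, and put $\Lambda_1=\Lambda(\Delta)$ and
$\Lambda_2=\Lambda(\Lambda_1+1)$. By Assumption~\ref{as:inv}(b) with zero
initial error, solutions of \eqref{eq:inverse} satisfy
\begin{equation}\label{eq:lagrange}
h(z(t_0))=y_d(t_0),\quad |z(t_0)|\le\Lambda_1+1
\quad\Longrightarrow\quad |z(t)|\le\Lambda_2\ \text{ for all }t\ge t_0 .
\end{equation}
Let $\mathcal A$ be the set of $(s,z)$ with $|s|\le E$ for which
$\varphi(\tau s,z)$ exists and lies in $\B(\Lambda_2)$ for all $\tau\in[0,1]$.
It is bounded. It is also closed: if $|s|\le E$ and $(s,z)\notin\mathcal A$,
the arc reaches a point outside $\B(\Lambda_2)$ while it still exists, and so
do all nearby arcs. Thus $\mathcal A$ is a compact subset of $\Omega$.

Write $\mathcal A_\varepsilon$ for its closed $\varepsilon$-neighbourhood in
the norm $\max\{|s|,|z|\}$, and fix $\varepsilon\in(0,1]$ with
$\mathcal A_\varepsilon\subset\Omega$. The sets
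\[
\mathcal X=\varphi(\mathcal A_\varepsilon),\qquad
\mathcal Q=\{(-s,\varphi(s,z)):(s,z)\in\mathcal A_\varepsilon\}\subset\Omega
\]
are compact. Take $C$ from Lemma~\ref{lem:proj}. Let $L$ be both a bound and a
Lipschitz constant for $F+vX$ on $\B(\Lambda_2+2)$, for all $|v|\le D$. Put
\[
\bar\Lambda=\max_{\mathcal X}|x|,\qquad \delta^*=\frac\varepsilon2,\qquad
T_0=\frac{\varepsilon}{2(L+C(E+1))},\qquad
k^*=1+\max_{\mathcal X}\frac{|\ell|+D+E+1}{|b|}.
\]
Choose $\rho^*>L+C(E+1)$ with $(E+1)\mathrm e^{-\rho^*T_0}\le\varepsilon/2$.

\emph{Step 2: the error.} Take parameters and initial data as in (iii), and let
$\xi=\varphi(-e,x)$. By Assumption~\ref{as:inv}(a), $\xi_0=\xi(t_0)$ is
defined, $|\xi_0|\le\Lambda_1$, and
\begin{equation}\label{eq:arc}
(\tau e_0,\xi_0)\in\mathcal A,\qquad 0\le\tau\le1 .
\end{equation}
Let $[t_0,T]$ be an interval on which $x$ and $\xi$ are defined and
$(e,\xi)\in\mathcal A_\varepsilon$. There $x=\varphi(e,\xi)\in\mathcal X$,
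$(-e,x)\in\mathcal Q$, $|e|\le E+1$ and $|\xi|\le\Lambda_2+1$. Since
$|\dot\psi|/\psi=\rho$, the choice of $k^*$ gives \eqref{eq:dom}.
Lemma~\ref{lem:barrier} then yields \eqref{eq:exact} on $[t_0,T]$. In
particular $|e(t)|\le(E+1)\mathrm e^{-\rho(t-t_0)}$.

\emph{Step 3: the projected state.} Fix $t_1\in[t_0,T]$, and solve
\eqref{eq:inverse} backwards from $z(t_1)=\xi(t_1)$. While
$|z|\le\Lambda_2+2$ and $t\ge t_0$, Lemma~\ref{lem:proj} and Gronwall's
inequality give
\[
|z(t)-\xi(t)|\le\int_t^{t_1}\mathrm e^{L(s-t)}C|e(s)|\,ds
\le\frac{C(E+1)}{\rho-L}<1 .
\]
Hence $z$ extends back to $t_0$, with $|z(t_0)|\le\Lambda_1+1$. Also
$h(z(t_0))=y_d(t_0)$, because $h(z)-y_d$ is constant. By \eqref{eq:lagrange},
$|\xi(t_1)|=|z(t_1)|\le\Lambda_2$. Thus $(0,\xi(t_1))\in\mathcal A$.

\emph{Step 4: continuation.} If $t_1\ge t_0+T_0$, then
$|e(t_1)|\le\varepsilon/2$, so
$(e(t_1),\xi(t_1))\in\mathcal A_{\varepsilon/2}$ by Step 3. If
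$t_1\le t_0+T_0$, then $|\dot\xi|\le L+C(E+1)$ gives
$|\xi(t_1)-\xi_0|\le\varepsilon/2$. Moreover, by Lemma~\ref{lem:barrier},
either $|e(t_1)|\le\delta$, or $e(t_1)$ has the sign of $e_0$ and
$|e(t_1)|\le|e_0|+\delta$. So $e(t_1)$ is within $\delta\le\varepsilon/2$ of
$\tau e_0$ for some $\tau\in[0,1]$, and \eqref{eq:arc} again gives
$(e(t_1),\xi(t_1))\in\mathcal A_{\varepsilon/2}$.

Therefore $(e,\xi)$ stays in $\mathcal A_{\varepsilon/2}$ for as long as it
stays in $\mathcal A_\varepsilon$. During that time $(-e,x)$ remains in the
compact subset $\mathcal Q$ of the open set $\Omega$, so neither $x$ nor $\xi$
can cease to exist. It follows that $T$ can be taken arbitrarily large, which
proves (iii).

Statement (iii) implies (i), since increasing $\rho$ and decreasing $\delta$
only strengthens \eqref{eq:obj}.

\subsection{Necessity: (i) implies (ii)}

Fix $\Delta$, $t_0$ and $x_0\in\B(\Delta)$. Let $x_j$ be the solution given by
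(i) for $\rho=j$ and $\delta=1/j$, and let $y_j$ be its output.

\emph{Part (a).} The case $e_0=0$ is trivial and the two signs are symmetric,
so let $e_0>0$. Take $s_*\in(0,e_0)$ with $(-s_*,x_0)\in\Omega$, and put
$s_j=y_j-h(x_0)$. By \eqref{eq:obj},
\[
s_j(t)\le(\mathrm e^{-j(t-t_0)}-1)e_0+1/j+D(t-t_0).
\]
At $t=t_0+j^{-1/2}$ the right side tends to $-e_0$. Hence, for large $j$, there
is a first time $t_j$ at which $s_j=-s_*$, and $t_j\to t_0$.

Choose $\varepsilon>0$ with
$[-s_*,\varepsilon]\times(x_0+\B(\varepsilon))\subset\Omega$. For large $j$ we
have $s_j\in[-s_*,\varepsilon]$ on $[t_0,t_j]$. Consider
\[
\dot\zeta_j=\bigl[\partial_x\varphi(s_j(t),\zeta_j)\bigr]^{-1}
F\bigl(\varphi(s_j(t),\zeta_j)\bigr),\qquad \zeta_j(t_0)=x_0 .
\]
The right side is bounded independently of $j$ while
$|\zeta_j-x_0|\le\varepsilon$. So $\zeta_j$ exists on $[t_0,t_j]$ for large
$j$, and $\zeta_j(t_j)\to x_0$. The curve $\varphi(s_j,\zeta_j)$ solves
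$\dot x=F(x)+X(x)\dot y_j(t)$ from $x_0$, so it equals $x_j$ by
\eqref{eq:lift} and uniqueness. Consequently
\[
\varphi(-s_*,x_0)=\lim_{j\to\infty}x_j(t_j)\in\B(\bar\Lambda(\Delta)).
\]
The arc thus stays in this compact ball as long as it exists and $s_*<e_0$. It
therefore extends to $s_*=e_0$, which proves (a).

\emph{Part (b).} Apply (i) again, with radius $\bar\Lambda(\Delta)$ and initial
state $z_0=\varphi(-e_0,x_0)$. Let $\Lambda'$ be the resulting state bound,
which depends only on $\Delta$. The initial error is now zero, so we obtain
solutions $x_j$ in $\B(\Lambda')$ with errors $|e_j|\le1/j$.

For small $s_0>0$, the compact set $[-s_0,s_0]\times\B(\Lambda')$ lies in
$\Omega$. By Lemma~\ref{lem:proj}, for large $j$ the curve
$\xi_j=\varphi(-e_j,x_j)$ starts at $z_0$ and solves \eqref{eq:inverse} up to
an error $C/j$. Also $\xi_j-x_j\to0$ uniformly. By Gronwall's inequality,
$\xi_j$ converges to the solution $z$ of \eqref{eq:inverse} with $z(t_0)=z_0$,
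on each interval $[t_0,T]$ where $z$ exists. Hence $|z|\le\Lambda'$, and $z$ is
forward complete. Assumption~\ref{as:inv} holds with
$\Lambda(\Delta)=\max\{\Delta,\bar\Lambda(\Delta),\Lambda'\}$. \qed

\subsection{Proof of Corollary~\ref{cor:fixed}}

Let $Y=R+E+1$. Choose $c_W>\max_{\B(\Delta)}W\circ\vartheta$ with
$\alpha(c_W)>\sigma(Y)+c_0$. The set
$\mathcal X=\{W\circ\vartheta\le c_W+1,\ |h|\le Y+1\}$ is compact. Take
$\nu=\rho E$ and $K>\max_{\mathcal X}(|\ell|+D+\nu)/|b|$. While
$x\in\mathcal X$, Lemma~\ref{lem:barrier} gives
\[
|e(t)|\le\delta+\max\{0,|e_0|-\rho E(t-t_0)\}
\le\delta+\mathrm e^{-\rho(t-t_0)}|e_0| .
\]
Hence $|y|\le Y$, and \eqref{eq:diss} keeps $W\le c_W$. The state never reaches
the boundary of $\mathcal X$, so these estimates hold for all $t\ge t_0$. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

The difficulty is that the signature need not be a proper map. Nearly equal
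signatures imply nearby states only on a compact set that is fixed beforehand.
We therefore first bound the memorised states independently of $H$, $N$ and
$\omega$. This is the purpose of selecting a \emph{shortest} word on the first
visit to a grid point.

\subsection{Driftless Steering}

The \emph{ideal path} of a word from $x$ is the solution of $\dot\xi=G(\xi)u$
that starts at $x$ and is driven by that word. Geometrically it is a
concatenation of integral arcs of the fields $\pm g_i$, each of flow time
$1/N$, and it does not depend on $\omega$. By Assumption~\ref{as:multi}(b) it
always exists, and along it $V$ increases by at most the length of the word.

\begin{lem}\label{lem:steer}
Let $U\subset\R^n$ be open and connected, and let $\mathcal K\subset U$ be
compact. There is $\lambda>0$ such that the following holds for every
$\varepsilon_1>0$ and all sufficiently large $N$. For all $x,a\in\mathcal K$,
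some word of length at most $\lambda$ has an ideal path from $x$ that stays in
$U$ and ends within $\varepsilon_1$ of $a$.
\end{lem}

\begin{proof}
Let $T(x,a)$ be the infimum of the total flow times of finite concatenations of
integral arcs of $\pm g_i$ that join $x$ to $a$ inside $U$. It is symmetric and
satisfies the triangle inequality. We use the Chow--Rashevskii theorem in its
local form \cite[Section 3.2]{ABB}: under Assumption~\ref{as:multi}(c), the set
$\{a:T(x,a)<\tau\}$ is a neighbourhood of $x$ for all $x\in U$ and $\tau>0$.
Since $U$ is connected, $T$ is therefore finite and continuous on $U\times U$.
Let $\lambda=1+\max_{\mathcal K\times\mathcal K}T$.

For a pair $(x,a)\in\mathcal K\times\mathcal K$, fix a joining concatenation in
$U$ of total time less than $\lambda$. Round its flow times down to multiples
of $1/N$. By continuous dependence, the resulting word has the required
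properties for all large $N$ and all pairs in a fixed neighbourhood of $(x,a)$.
Finitely many such neighbourhoods cover $\mathcal K\times\mathcal K$.
\end{proof}

\subsection{Selection of the Parameters}

Let $E=R+\max_{\B(\Delta)}|h|$. By \eqref{eq:guide}, $|r|\le R+E$ and
$|\dot r|\le D+\rho E$. Let $\mathcal C$ be the set of grid points of norm at
most $R+E+d$, and let $M$ be its cardinality. Only these grid points can occur.

For $c\in\mathcal C$, use Assumption~\ref{as:multi}(a) to choose $x^c$ with
$|h(x^c)-c|<d/2$, and put
\[
U_c=\{x:|h(x)-c|<5d\},\qquad
\mathcal K(c,v)=\{x:V(x)\le v,\ |h(x)-c|\le4d\}.
\]
The set $U_c$ is open and connected, and $\mathcal K(c,v)$ is a compact subset
of it. Let $\lambda(v)$ be a constant for Lemma~\ref{lem:steer} that serves
these pairs of sets for all $c\in\mathcal C$. Let $v_0$ bound $V$ on
$\B(\Delta)$ and at all the points $x^c$. Define
\[
v_{j+1}=v_j+\lambda(v_j)+1,\qquad
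H^*=\max\{1,\lambda(v_0),\dots,\lambda(v_M)\}.
\]
Fix $H\ge H^*$, and let $\mathcal P=\{V\le v_M+H+1\}$, a compact set.

Each derivative $y^{(k)}(0)$ is a polynomial in the derivatives of $u$ at $0$,
with coefficients smooth in the initial state. Hence each $S_i$ is smooth and
$S$ is continuous. A polynomial that vanishes at all integer points is zero, so
two states with equal signatures have equal output derivatives for every smooth
input. By Assumption~\ref{as:multi}(d), $S$ is injective. Its restriction to
$\mathcal P$ therefore has a uniformly continuous inverse. Choose in turn
$\varepsilon>0$, $\mu>0$ and $\varepsilon_1\in(0,\varepsilon]$ so that, for
$x,x'\in\mathcal P$,
\begin{align}
|x-x'|\le2\varepsilon\ &\Longrightarrow\
|V(x)-V(x')|\le\tfrac12\ \text{ and }\ |h(x)-h(x')|\le\tfrac d4,
\label{eq:c1}\\
\dist(S(x),S(x'))\le5\mu\ &\Longrightarrow\ |x-x'|\le\varepsilon,
\label{eq:c2}\\
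|x-x'|\le\varepsilon_1\ &\Longrightarrow\ \dist(S(x),S(x'))\le\mu .
\label{eq:c3}
\end{align}
Choose $N^*$ so that every $N\ge N^*$ satisfies $2^{-N}\le\mu/2$ and
$\max_i\max_{\mathcal P}|g_i|/N\le\varepsilon$, and so that
Lemma~\ref{lem:steer} holds with accuracy $\varepsilon_1$ on each
$\mathcal K(c,v_j)$, $c\in\mathcal C$, $0\le j\le M$. Fix $N\ge N^*$.

Let $t_k$ be the starting time of a cycle, and let $c$ be its grid point. Let
$\tilde u$ equal $u$ during pulses and zero during signature measurements.
During the cycle, define $\xi$ by $\dot\xi=G(\xi)\tilde u$ and
$\xi(t_k)=x(t_k)$.

\begin{lem}\label{lem:cycle}
There is $\omega^*$ such that the following holds for all $\omega\ge\omega^*$
and every cycle with $V(x(t_k))\le v_M$. The solution exists throughout the
cycle, with $x,\xi\in\mathcal P$, $|x-\xi|\le\varepsilon$ and $|r-c|\le d$. The
measured signature of each completed word is within $\mu$ of the signature of
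the endpoint of its ideal path from $x(t_k)$.
\end{lem}

\begin{proof}
The reversed pulses return $\xi$ exactly to $x(t_k)$ after each trial. So $\xi$
always lies on the ideal path from $x(t_k)$ of a word of length at most $H$,
and $V(\xi)\le v_M+H$.

The numbers of pulses and measurements in a cycle are bounded in terms of $m$,
$H$ and $N$, whatever decisions are taken. Hence the cycle lasts $O(1/\omega)$,
$\int|\tilde u|\,dt=O(1)$, and $u-\tilde u=O(1)$. These and the following
estimates are uniform over all such cycles. The maps $f$ and $G$ are bounded
and Lipschitz on a ball containing $\mathcal P$, and
\[
\dot x-\dot\xi=\bigl(G(x)-G(\xi)\bigr)\tilde u+f(x)+G(x)(u-\tilde u).
\]
Gronwall's inequality gives $|x-\xi|=O(1/\omega)$ while $x\in\mathcal P$. For
large $\omega$ this is at most $\varepsilon$. Then \eqref{eq:c1} gives
$V(x)\le v_M+H+\frac12$, so $x$ cannot leave $\mathcal P$. Also
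$|r-c|\le d/2+O(1/\omega)\le d$ for large $\omega$.

During a measurement, $\xi$ rests at the endpoint of the ideal path. For
$i\le N$,
\[
\hat S_i=\int_{[0,1]^{k_i}}
y^{(k_i)}\Bigl(s+\frac{\tau_1+\dots+\tau_{k_i}}{\omega}\Bigr)\,d\tau ,
\]
which is read as $y(s)$ if $k_i=0$. On the test interval, $y^{(k_i)}(t)$ is a
fixed smooth function of $(x(t),t-s)$, and its value at $(\xi,0)$ is
$S_i(\xi)$. So $\hat S_i-S_i(\xi)=O(1/\omega)$, and
$\dist(\hat S,S(\xi))\le O(1/\omega)+2^{-N}\le\mu$ for large $\omega$.
\end{proof}

\subsection{Induction over the Cycles}

Fix $\omega\ge\omega^*$. We claim that at the start $t_k$ of each cycle, with
grid point $c$ and with $j\le M$ signatures in memory:
\begin{enumerate}
\item[(I1)] $x(t_k)\in\mathcal K(c,v_j)$;
\item[(I2)] for each stored $\hat S^{c'}$ there is a point $a^{c'}$ with
\[
V(a^{c'})\le v_j-1,\qquad |h(a^{c'})-c'|\le\tfrac54d,\qquad
\dist(\hat S^{c'},S(a^{c'}))\le\mu .
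\]
\end{enumerate}
At $t_0$ this holds with $j=0$, since $y(t_0)=r(t_0)$. Suppose it holds at
$t_k$. Then Lemma~\ref{lem:cycle} applies, and $|y-h(\xi)|\le d/4$ throughout
the cycle by \eqref{eq:c1}. In particular, every word of length at most $H$
whose ideal path stays in $U_c$ is completed.

\emph{Tracking during the cycle.} A forward pulse of a trial starts either with
$\xi=x(t_k)$ or just after a sample with $|y-c|\le6d$. In both cases
$|h(\xi)-c|\le6d+d/4$ at its start. The pulse moves $\xi$ by at most
$\varepsilon$, hence $h(\xi)$ by at most $d/4$. In all other parts of the
cycle, $\xi$ rests or retraces these arcs. Therefore $|y-c|\le7d$, and
\begin{equation}\label{eq:tube}
|y-r|\le8d=\delta\qquad\text{on }[t_k,t_{k+1}].
\end{equation}

\emph{First visit to $c$.} Here $j<M$. Both $x(t_k)$ and $x^c$ lie in
$\mathcal K(c,v_j)$. By Lemma~\ref{lem:steer}, some completed word of length at
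most $\lambda(v_j)\le H$ has its ideal endpoint within $\varepsilon_1$ of
$x^c$. The actual state at the end of that word is within $2\varepsilon$ of
$x^c$, so its recorded output satisfies $|y-c|\le d/4+d/2\le d$. Thus a word
qualifies, and the selected word has length at most $\lambda(v_j)$. Let $a^c$
be the ideal endpoint of the selected word. Then
\[
V(a^c)\le v_j+\lambda(v_j)=v_{j+1}-1,\qquad
|h(a^c)-c|\le d+\tfrac d4,\qquad \dist(\hat S^c,S(a^c))\le\mu .
\]
So (I2) holds with $j+1$ in place of $j$, and
$|x(t_{k+1})-a^c|\le\varepsilon$.

\emph{Later visits to $c$.} By (I2), $a^c\in\mathcal K(c,v_j)$. By
Lemma~\ref{lem:steer}, some completed word has its ideal endpoint within
$\varepsilon_1$ of $a^c$. By Lemma~\ref{lem:cycle}, \eqref{eq:c3} and (I2), its
measured signature is within $3\mu$ of $\hat S^c$. The same then holds for the
selected word. The ideal endpoint $\xi^*$ of the selected word therefore
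satisfies
\[
\dist(S(\xi^*),S(a^c))\le\mu+3\mu+\mu=5\mu .
\]
By \eqref{eq:c2}, $|\xi^*-a^c|\le\varepsilon$. So
$|x(t_{k+1})-a^c|\le2\varepsilon$, and the memory is unchanged.

\emph{Closing the induction.} Let $j^+$ be the new number of stored signatures,
and let $c^+$ be the next grid point. In both cases \eqref{eq:c1} gives
$V(x(t_{k+1}))\le V(a^c)+\frac12\le v_{j^+}$ and $|y(t_{k+1})-c|\le\frac32d$.
Moreover
\[
|c^+-c|\le|c^+-r(t_{k+1})|+|r(t_{k+1})-c|\le\tfrac32d .
\]
Hence $|y(t_{k+1})-c^+|\le3d$, and (I1) holds at $t_{k+1}$.

Each cycle contains a pulse, so $t_{k+1}-t_k\ge1/(N\omega)$ and the solution is
forward complete. Estimate \eqref{eq:obj} follows from \eqref{eq:guide} and
\eqref{eq:tube}. The state stays in $\mathcal P$. The input consists of pulses
and of finitely many fixed test signals. At most $M$ signatures are stored, and
their entries are bounded by the proof of Lemma~\ref{lem:cycle}. \qed

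\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

We use two consequences of the jet and multijet transversality theorems
\cite[Chapter II, Theorems 4.9 and 4.13]{GG}. First, if $Z$ is a submanifold of
codimension greater than $n$ in a jet space of maps $\R^n\to\R^{n\times m}$,
then for a residual set of $G$ no jet of $G$ lies in $Z$. Second, if $Z$ is a
submanifold of codimension greater than $2n$ in the space of pairs of jets at
distinct points, then for a residual set of $G$ no such pair of jets of $G$
lies in $Z$. Residual sets are dense
\cite[Chapter II, Proposition 3.3]{GG}. Below we intersect finitely many of
them.

\emph{Nonvanishing.} The condition $G(x)=0$ has codimension $nm>n$. So,
generically, at each point some $g_i$ is nonzero.

\emph{Bracket generation.} Fix $i\ne j$. On the open set of $(2n-1)$-jets with
$g_i(x)\ne0$, consider the $n\times2n$ matrix with columns
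$\mathrm{ad}_{g_i}^kg_j(x)$, $0\le k\le2n-1$. For fixed $g_i$ it depends
linearly on the jet of $g_j$. This dependence is onto, because in coordinates
with $g_i=\partial/\partial x_1$ the columns are
$\partial^kg_j/\partial x_1^k$. So the map from jets to matrices is a
submersion. The matrices of rank $k<n$ form a submanifold of codimension
$(n-k)(2n-k)>n$. Generically, then, the matrix has rank $n$ wherever
$g_i\ne0$. This gives (c).

\emph{Observability.} Fix $i$ and a component $h_l$ of $h$. In the open set of
pairs of $2n$-jets at points $x\ne x'$ with $g_i(x)\ne0$ and $dh_l(x)\ne0$,
consider the equations
\begin{equation}\label{eq:multijet}
L_{g_i}^kh_l(x)=L_{g_i}^kh_l(x'),\qquad k=1,\dots,2n+1 .
\end{equation}
Choose an affine function $\chi$ with $\chi(x)=0$ and $L_{g_i}\chi(x)=1$, and a
constant vector $w$ with $dh_l(x)w=1$. Vary the jet of $g_i$ at $x$ in the
direction of the jet of $\chi^{k-1}w$, keeping the jet at $x'$ fixed. The
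quantity $L_{g_i}^{k'}h_l(x)$ depends only on the $(k'-1)$-jet of $g_i$, so it
is unchanged for $k'<k$. The first variation of $L_{g_i}^kh_l(x)$ is
\[
\sum_{a=0}^{k-1}L_{g_i}^a\bigl(\chi^{k-1}L_wL_{g_i}^{k-1-a}h_l\bigr)(x)=(k-1)!,
\]
since only the term $a=k-1$ survives. These variations form a triangular matrix
with nonzero diagonal. Hence \eqref{eq:multijet} defines a submanifold of
codimension $2n+1$.

Generically, therefore, for all $x\ne x'$ there are $i$, $l$, $k$ with
$L_{g_i}^kh_l(x)\ne L_{g_i}^kh_l(x')$. For any smooth $f$, the difference
$L_{f+sg_i}^kh_l(x)-L_{f+sg_i}^kh_l(x')$ is then a polynomial in $s$ whose
coefficient of $s^k$ is nonzero. So some constant input distinguishes $x$ from
$x'$. This gives (d) for every $f$.

\emph{Openness.} Suppose that $V$ satisfies (b) for $G$. Then $V/2$ satisfies
(b) for every $\tilde G$ with $|\tilde g_i(x)-g_i(x)|<1/(1+|\nabla V(x)|)$ for
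all $x$ and $i$. These maps form a Whitney neighbourhood of $G$. \qed

\end{document}
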